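# Extracting Randomness from Imperfect Stochastic Processes by Choosing Which Symbols to Read

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-length extractor of Zhou and Bruck decides when to stop reading a source that lies within uncertainty $\beta$ of a known model. On a model of entropy rate $h$, it yields $(1-\beta)h$ bits per symbol. We ask what is possible if the extractor also decides which symbols to read. It has a short seed, must work for every source within the uncertainty, and is charged for the symbols it reads when the source is the model itself.

For stationary hidden Markov models with positive transition probabilities, we give an exact multi-letter formula for the optimal rate with preselected positions, with $r$ passes, and with unrestricted access. For preselected positions, it is the distortion-rate function under symbolwise logarithmic loss, evaluated at $\beta h$.

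For the symmetric binary Markov chain with flip probability $q\to0$ and fixed $0<\beta<1$, consecutive reading gives rate $\Theta(q\log\frac1q)$. We show that the optimal rate is $\Theta(q^{\beta/r})$ with $r$ passes and tends to $1-\beta$ with unrestricted access. An extractor that reads a fixed number of symbols has rate $O(q^{\min(2\beta,1)}\log\frac1q)$, however it chooses them.

## I. Introduction

How many symbols of an imperfect source must be read to obtain $m$ random bits? Von Neumann [1] treated a coin of unknown bias, and Han and Hoshi [2] treated processes of known distribution. Zhou and Bruck [3] allowed the real source $\mathcal R$ to deviate from a known model $\mathcal M$, in the following sense.

**Definition 1** ([3]). Let $P_{\mathcal R}(x)$ be the probability that the binary process $\mathcal R$ begins with $x$. For $0<\beta<1$, we write $d(\mathcal R,\mathcal M)\le\beta$ if, for every $\beta_1\in(\beta,1)$,
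$$P_{\mathcal R}(x)\le P_{\mathcal M}(x)^{1-\beta_1}\quad\text{for all sufficiently long }x.$$

Their Construction I reads consecutive symbols until the prefix is sufficiently improbable under $\mathcal M$, and then applies a seeded extractor. On an ergodic model of entropy rate $h$, it produces $(1-\beta)h$ bits per symbol. They also show that the factor $1-\beta$ cannot be improved by reading consecutively. Later work on ideal sources [4], [5] likewise operates at the entropy rate.

When neighboring symbols are strongly correlated, most of these readings are nearly redundant, and it is natural to skip some. The difficulty is that Definition 1 constrains only whole prefixes. Roughly speaking, the source may withhold $\beta h$ bits per unit time, including the time during which nothing is read. It may also concentrate this loss on the positions that are likely to be read.

We determine how much skipping can gain, for stationary hidden Markov models with positive transition probabilities. The optimal number of output bits per symbol read on $\mathcal M$ is the limiting value of a game (Theorem 3). One player reveals a description of the source of rate $\beta h$. The other picks a decision tree and is paid the remaining entropy of its answers per query. The next example shows how much the mode of access matters.

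**Example 1.** Let $\mathcal M$ be the symmetric binary Markov chain with flip probability $q$. For fixed $\beta$ and $q\to0$, the rates are as follows (Theorems 11 and 14).

| Access | Output bits per symbol read |
|---|---|
| Consecutive [3] | $\Theta(q\log\frac1q)$ |
| Unrestricted, fixed number of symbols | $O(q^{\min(2\beta,1)}\log\frac1q)$ |
| Preselected positions, variable length | $\Theta(q^\beta)$ |
| $r$ passes, variable length | $\Theta(q^{\beta/r})$ |
| Unrestricted, variable length | $1-\beta-o(1)$ |

For $q=2^{-20}$ and $\beta=0.05$, consecutive reading takes about $51{,}000$ symbols per output bit. By Lemma 12, preselected positions need fewer than $5.2$, and unrestricted access needs fewer than $1.6$. □

The closest earlier results concern locally computable extractors. Nisan and Zuckerman [6] and Vadhan [7] showed that random sampling preserves the min-entropy rate, and König and Renner [8] extended this to quantum side information. This is optimal when only min-entropy is assumed, and here it guarantees no more than $(1-\beta)h$. We show that, near a correlated model, sampling can raise the rate by an unbounded factor, and so can each additional pass. To our knowledge, the question has not been considered for the sources of Definition 1.

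Several of our tools are borrowed. Certifying entropy by an affine bound and spot checks comes from entropy accumulation and probability estimation [9], [10]. Our affine bound is an entropic Brascamp–Lieb inequality in the sense of [11]. The converse uses Markov chain splitting [12], and the exponent $1/r$ is familiar from the egg-dropping puzzle.

Section II fixes the model. Section III states the formula and proves the converse, and Section IV gives the matching construction. Section V evaluates the rates in Example 1.

## II. Preliminaries

### A. Seeded Extractors

Logarithms are to base 2, and $h_2$ is the binary entropy function. Distances between distributions are statistical distances. A $(k,\epsilon)$ extractor maps any input of min-entropy at least $k$, together with an independent uniform seed, to an output within $\epsilon$ of uniform.

**Lemma 1** ([13]). *For every constant $\alpha>0$, all $k\le n$ and all $\epsilon>0$, there is an explicit $(k,\epsilon)$ extractor on $n$ bits with seed length $O(\log(n/\epsilon))$ and output length at least $(1-\alpha)k$.*

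By Fano's inequality, a distribution within $\epsilon$ of uniform on $\{0,1\}^m$ has entropy at least $(1-\epsilon)m-1$.

### B. Models

**Definition 2.** A stationary binary process $\mathcal M$ is *regular* if, for some $\kappa\ge1$, its consecutive $\kappa$-bit words are $\varphi(S_1),\varphi(S_2),\ldots$, where $\varphi$ is nonconstant and $(S_i)$ is a stationary finite Markov chain with all transition probabilities positive.

This includes finite-order Markov chains with positive transition probabilities, with or without independent bit-flip noise. From now on, $\mathcal M$ is regular and known, and $0<\beta<1$.

Let $A$ be the transition matrix and $\pi$ the stationary law. Every word has conditional probability at most $1-\min A$, and $A(s,s')\le\pi(s')/\min\pi$. Hence there are $c_0>0$ and $C\ge1$ such that
$$P_{\mathcal M}(x)\le2^{-c_0|x|}\quad\text{for all long }x,\tag{1}$$
$$P_{\mathcal M}(xy)\le C\,P_{\mathcal M}(x)P_{\mathcal M}(y)\quad\text{if }\kappa\text{ divides }|x|.\tag{2}$$

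Block lengths $L$ are always multiples of $\kappa$. Let $\mu$ be the law of $X^L=X_1\cdots X_L$ under $\mathcal M$, let $\Omega$ be its support, and put $H_L=H(X^L)$. Then $H_L/L\ge h>0$ and $H_L/L\to h$.

### C. Sampling Extractors

A *tree* is a finite decision tree that queries at least one position and never repeats a query. Its string of answers on input $x$ is $T(x)$, so it makes $|T(x)|$ queries. We consider the following modes of access.

- In mode $\mathrm{ob}$ (oblivious), the tree follows a fixed increasing list of positions. It uses the answers only to decide when to stop.
- In mode $r\in\{1,2,\ldots\}$, the positions along every path form at most $r$ increasing runs, called *passes*. Mode 1 is real-time sampling.
- In mode $\infty$, there is no restriction.

**Definition 3.** A *sampling extractor* in mode $a$ uses, for each output length $m$, an independent uniform seed of $o(m)$ bits. The seed selects a tree in mode $a$ whose leaves carry $m$-bit outputs. The extractor is *valid* if, for every $\mathcal R$ with $d(\mathcal R,\mathcal M)\le\beta$, the distance of its output from uniform tends to $0$ as $m\to\infty$. If it makes $Q_m$ queries, its *rate* is
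$$\liminf_{m\to\infty}\frac{m}{E_{\mathcal M}[Q_m]}.$$
The supremum of the rates of valid extractors in mode $a$ is denoted by $\rho_a(\beta)$.

Thus correctness is required on all admissible sources, while cost is measured on the model. Theorem 14 shows that some admissible sources can be far more expensive for every extractor.

## III. Rate and Uncertainty

### A. The Optimal Rate

Fix a mode $a$. Let $\mathcal T_L$ be the set of trees in that mode on positions $1,\ldots,L$. In mode $\mathrm{ob}$, we keep only the trees that read a fixed set. Define
$$v_L(\beta)=\inf_{W:\ I(X^L;W)\le\beta H_L}\ \max_{T\in\mathcal T_L}\frac{H(T(X^L)\mid W)}{E|T(X^L)|},$$
$$D_L(\beta)=\inf_{W:\ I(X^L;W)\le\beta H_L}\ \frac1L\sum_{i=1}^LH(X_i\mid W),$$
where $W$ ranges over finite-valued random variables.

**Lemma 2.** *We have $v_L(\beta)\le1-\beta$. For $0<\beta<\beta'\le1$,*
$$0\le v_L(\beta)-v_L(\beta')\le(\beta'-\beta)/\beta.$$
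*The same holds for $D_L$.*

*Proof.* Choose between two variables $W$ by an independent coin, and reveal the coin. This averages all the conditional entropies, so both functions are convex. They are nonincreasing, vanish at $1$, and are at most $1$, since an answer carries at most one bit. The claims follow. ∎

**Theorem 3.** *For every regular model, every $0<\beta<1$ and every mode $a$,*
$$\rho_a(\beta)=\lim_{L\to\infty}v_L(\beta).$$
*This rate is approached by extractors that use $O(\log m)$ seed bits and make $O(m)$ queries on every input.*

The theorem follows from Theorems 5, 7 and 8.

### B. The Converse

An adaptive tree can use what it learns in one block when it explores another. To neutralize this, we find within each block a long stretch that is exactly independent of the rest of the process.

**Lemma 4.** *There is a constant $\Gamma$ with the following property. Divide $X\sim\mathcal M$ into blocks of length $L$. Jointly with $X$, one can choose a possibly empty interval $J_j$ in each block $j$, called its core, such that:*

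1. *The cores are i.i.d. relative to their blocks, and $E[L-|J_j|]\le\Gamma$.*
2. *Given $J=(J_j)_j$, the strings $X_{J_j}$ and the collection of symbols outside all cores are mutually independent. Each $X_{J_j}$ has its law under $\mathcal M$.*

*Proof.* Choose $c\in(0,1)$ with $A(s,s')\ge c\pi(s')$ for all $s,s'$. Generate the hidden chain using independent coins $\xi_i$ with $P[\xi_i=1]=c$. If $\xi_i=1$, draw $S_{i+1}$ afresh from $\pi$. Otherwise, draw it from $(A(S_i,\cdot)-c\pi)/(1-c)$.

Within a block, let $i_0$ and $i_1$ be the first and last steps with $\xi_i=1$. The core consists of the words of steps $i_0+1,\ldots,i_1$. It is empty if fewer than two such steps exist. The expected number of symbols omitted is at most $\Gamma=2\kappa/c$.

Conditioning on $i_0,i_1$ does not affect the coins strictly between them. Hence the states in the core form a stationary chain with matrix $A$. They start with a fresh draw and are followed by a fresh draw, so they are independent of all other states. ∎

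**Theorem 5.** *We have $\rho_a(\beta)\le\liminf_Lv_L(\beta)$.*

*Proof.* Fix $0<\beta'<\beta$ and any $L$ with $(\beta-\beta')H_L>\Gamma$. Let $V$ be finite-valued with $I(X^L;V)\le\beta'H_L$, and put
$$v=\max_{T\in\mathcal T_L}\frac{H(T(X^L)\mid V)}{E|T(X^L)|}.$$
By Lemma 2, it suffices to show that every valid extractor has rate at most $v$.

*1) A description of the source.* Using fresh randomness, complete each $X_{J_j}$ to a virtual block $\tilde B_j$ of law $\mu$. Generate $V_j$ from $\tilde B_j$ in the way that $V$ is generated from $X^L$. The pairs $(\tilde B_j,V_j)$ are i.i.d. copies of $(X^L,V)$, independent of $J$ and of the symbols outside the cores.

Let $W$ consist of $J$, the symbols outside the cores, and all the $V_j$. Given $W$, the contents of the cores are independent. Moreover,
$$H(X_{J_j}\mid J_j,V_j)\ge(1-\beta')H_L-\Gamma>(1-\beta)H_L.\tag{3}$$

*2) The extractor works given $W$.* By (3) and the strong law of large numbers, $-\frac1n\log P(X^n\mid W)$ converges almost surely to a constant greater than $(1-\beta)h$. By the Shannon–McMillan–Breiman theorem, $-\frac1n\log P_{\mathcal M}(X^n)\to h$ almost surely. Let $G_N$ be the event that
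$$P(X^n\mid W)\le P_{\mathcal M}(X^n)^{1-\beta}\quad\text{for all }n\ge N.$$
Then $P(G_N\mid W=w)\to1$ for almost every $w$.

When this probability is positive, let $\mathcal R$ be the law of $X$ given $W=w$ and $G_N$. For $|x|\ge N$,
$$P_{\mathcal R}(x)\le P_{\mathcal M}(x)^{1-\beta}/P(G_N\mid W=w).$$
By (1), $d(\mathcal R,\mathcal M)\le\beta$, so the error of the extractor on $\mathcal R$ tends to $0$. The distance between $\mathcal R$ and the law of $X$ given $W=w$ is $1-P(G_N\mid W=w)$. Letting $N\to\infty$, we see that the error given $W=w$ also tends to $0$.

By dominated convergence, the output has entropy $m-o(m)$ given $W$. Let $U$ be the seed and $T_U$ the tree it selects. Since $U$ has $o(m)$ bits,
$$H(T_U(X)\mid W,U)\ge m-o(m).\tag{4}$$

*3) Entropy per query.* Fix a tree $T$ in mode $r$ or $\infty$. The inputs reaching a given leaf are those with prescribed values on the queried positions. Hence the probability of the leaf given $W$ is a product, with one factor for each core.

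Fix $j$, and condition on $J$ and on all symbols outside $J_j$. The queries that $T$ makes in $J_j$ now form either the empty tree or a tree $T'\in\mathcal T_L$ acting on $\tilde B_j$. The pair $(\tilde B_j,V_j)$ still has the law of $(X^L,V)$. So the conditional expectation of minus the logarithm of the $j$th factor is
$$H(T'(X^L)\mid V)\le v\,E|T'(X^L)|.$$
Averaging and summing over $j$ gives
$$H(T(X)\mid W)\le v\,E|T(X)|.\tag{5}$$

In mode $\mathrm{ob}$, first let $T$ continue through its list to the end of the block in which it stops. This adds at most $L$ queries. Each $T'$ then reads a fixed set, so (5) holds for the extended tree.

In all modes, (4) and (5) give $m-o(m)\le v(E_{\mathcal M}[Q_m]+L)$. ∎

## IV. Construction: Sampling with Spot Checks

### A. Construction

We first turn the value of the game into an inequality that holds for every distribution of a block. For a distribution $P$ on $\Omega$, let $H_P(T)$ be the entropy of $T(x)$ when $x\sim P$. Put $c_T=E_\mu|T(x)|\ge1$.

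**Lemma 6.** *Let $0<\beta'<1$, $\delta>0$ and $v=v_L(\beta')$. There are a distribution $\sigma$ on $\mathcal T_L$ with dyadic probabilities, a number $\lambda\ge0$, and a function $g:\Omega\to\mathbb R$ with $E_\mu g=0$, such that every distribution $P$ on $\Omega$ satisfies*
$$\sum_T\sigma_TH_P(T)\ge(v-\delta)\bar c+\lambda\big(H(P)-(1-\beta')H_L\big)+E_Pg,\tag{6}$$
*where $\bar c=\sum_T\sigma_Tc_T$.*

*Proof.* Let $\mathcal K$ be the convex hull of the points $\big((H_P(T))_T,\,H(P),\,P\big)$. It is compact, and we write its points as $(u,s,P)$. Its points with $P=\mu$ are exactly those of the form
$$\big((H(T(X^L)\mid W))_T,\ H(X^L\mid W),\ \mu\big).$$
Put $s_0=(1-\beta')H_L$. Then $\max_Tu_T/c_T\ge v$ whenever $P=\mu$ and $s\ge s_0$. By compactness, for a sufficiently large $\Lambda$,
$$\max_T\frac{u_T}{c_T}+\Lambda(s_0-s)^++\Lambda\|\mu-P\|_1\ge v-\frac\delta2\quad\text{on }\mathcal K.$$

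The left side is the maximum of
$$\sum_T\tau_T\frac{u_T}{c_T}+\lambda_0(s_0-s)+E_\mu g_0-E_Pg_0$$
over distributions $\tau$, numbers $\lambda_0\in[0,\Lambda]$ and functions $g_0:\Omega\to[-\Lambda,\Lambda]$. By the minimax theorem, a single triple $(\tau,\lambda_0,g_0)$ makes this expression at least $v-\delta/2$ throughout $\mathcal K$. Set
$$\bar c=\Big(\sum_T\frac{\tau_T}{c_T}\Big)^{-1},\quad\sigma_T=\frac{\bar c\,\tau_T}{c_T},\quad\lambda=\bar c\lambda_0,\quad g=\bar c\,(g_0-E_\mu g_0).$$
This gives (6) with $\delta/2$ in place of $\delta$. The slack allows us to round $\sigma$ to a dyadic distribution. ∎

Fix $\beta<\beta_1<\beta'<1$ and any $L$ with $(\beta'-\beta_1)H_L\ge\log C$. The tree that reads the whole block shows that $v=v_L(\beta')>0$. Take $0<\delta<v/5$, apply Lemma 6, and define
$$f(x)=g(x)+\lambda\Big((1-\beta_1)\log\frac1{C\mu(x)}-(1-\beta')H_L\Big),\qquad x\in\Omega.$$
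The choice of $L$ ensures that $E_\mu f\ge0$. Let $\gamma>0$ be dyadic with $\gamma L\le\delta$, and put
$$k=\lceil(1+\delta)m\rceil,\qquad t=\Big\lceil\frac{k}{(v-5\delta)\bar c}\Big\rceil,\qquad N=\Big\lceil\frac{k+tL}{(1-\beta_1)c_0}\Big\rceil.$$

**Construction 1.** Let $B_1,\ldots,B_t$ be the first $t$ blocks of the source.

1. From $O(\log t)$ seed bits, generate pairwise independent pairs $(T_j,\chi_j)$, $j\le t$. Here $T_j\sim\sigma$, and $\chi_j$ is a bit with mean $\gamma$.
2. Go through the blocks from left to right. If $\chi_j=1$, read all of $B_j$. Otherwise, make the first pass of $T_j$ on $B_j$.
3. Accept if all fully read blocks lie in $\Omega$ and $\sum_j\chi_jf(B_j)\ge-\gamma\delta t$.
4. On acceptance, complete the trees pass by pass, and record $Y=(T_1(B_1),\ldots,T_t(B_t))$. On rejection, read and record the $N$ symbols that follow $B_t$.
5. Add a bit indicating the case, and pad with zeros to obtain a string $Z$ of fixed length $O(m)$. With fresh seed bits, apply a $(k,1/m)$ extractor from Lemma 1 and output $m$ bits. □

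The construction respects the mode of $\mathcal T_L$. In mode $\mathrm{ob}$, its list consists of the positions in step 2 followed by the $N$ extra positions. It uses $O(\log m)$ seed bits and at most $tL+N=O(m)$ queries.

**Theorem 7.** *For every $\mathcal R$ with $d(\mathcal R,\mathcal M)\le\beta$, the output of Construction 1 is within $O(1/m)$ of uniform for all sufficiently large $m$.*

*Proof.* Let $U$ be the seed of step 1. We show that $P(Z\mid U)\le2^{-k}$ except with probability $O(1/t)$. This suffices: moving the excess mass makes $Z$ a source of min-entropy $k$ for each value of $U$, at an average cost of $O(1/t)$ in distance.

By (1) and Definition 1, each value of the $N$ extra symbols has probability at most $2^{tL}2^{-(1-\beta_1)c_0N}\le2^{-k}$. It remains to treat acceptance. Note that $Y$ is defined as a function of the source and $U$, whether or not the test accepts.

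Let $P_j$ be the law of $B_j$ given $B_1,\ldots,B_{j-1}$. It is supported on $\Omega$, by Definition 1. Put
$$a_j=-\log P_j(B_j),\qquad b_j(T)=-\log P_j\{x:T(x)=T(B_j)\}.$$
We have $0\le b_j(T)\le a_j$, and the conditional second moment of $a_j$ is bounded in terms of $L$. By (6), the conditional mean of
$$\sum_T\sigma_Tb_j(T)-\lambda\big(a_j-(1-\beta')H_L\big)-g(B_j)$$
given the earlier blocks is at least $(v-\delta)\bar c$. Given the source, the variables $b_j(T_j)$ are pairwise independent with means $\sum_T\sigma_Tb_j(T)$.

Apply Chebyshev's inequality to the martingale differences and to these pairwise independent variables. Except with probability $O(1/t)$,
$$\sum_jb_j(T_j)\ge t(v-\delta)\bar c-\delta t+\sum_j\Big[g(B_j)+\lambda\big(a_j-(1-\beta')H_L\big)\Big].\tag{7}$$
For large $t$, Definition 1 and (2) give
$$\sum_ja_j=-\log P_{\mathcal R}(B_1\cdots B_t)\ge(1-\beta_1)\sum_j\log\frac1{C\mu(B_j)}.$$
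So the last sum in (7) is at least $\sum_jf(B_j)$. By pairwise independence again, except with probability $O(1/t)$,
$$\Big|\frac1\gamma\sum_j\chi_jf(B_j)-\sum_jf(B_j)\Big|\le\frac{\delta t}2.\tag{8}$$
Under (8), acceptance implies $\sum_jf(B_j)\ge-2\delta t$.

Finally, fix $U$, and let $p_j$ be the law of $Y_j=T_j(B_j)$ given $Y_1,\ldots,Y_{j-1}$. Then
$$E\big[p_j(Y_j)\,2^{b_j(T_j)}\mid B_1,\ldots,B_{j-1}\big]\le\sum_yp_j(y)=1.$$
Hence $P(Y\mid U)\,2^{\sum_jb_j(T_j)}$ has mean at most $1$, and it exceeds $2^{\delta t}$ with probability at most $2^{-\delta t}$.

Outside the exceptional events, acceptance therefore implies
$$-\log P(Y\mid U)\ge t(v-\delta)\bar c-4\delta t\ge t(v-5\delta)\bar c\ge k.$$
On acceptance, $Z$ and $U$ determine $Y$, so $P(Z\mid U)\le P(Y\mid U)\le2^{-k}$. ∎

### B. Efficiency Analysis

**Theorem 8.** *Construction 1 has rate at least $(v-5\delta)/(1+\delta)^2$. Consequently, $\rho_a(\beta)\ge\limsup_Lv_L(\beta)$.*

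*Proof.* Under $\mathcal M$, the ergodic theorem gives $\frac1t\sum_jf(B_j)\to E_\mu f\ge0$. By (8), the rejection probability tends to $0$. Hence
$$E_{\mathcal M}[Q_m]\le t(\bar c+\gamma L)+o(m)\le\frac{(1+\delta)^2m}{v-5\delta}+o(m).$$
Letting $\delta\to0$ gives $\rho_a(\beta)\ge v_L(\beta')$ for all large $L$. Now let $\beta'\downarrow\beta$ and use Lemma 2. ∎

This proves Theorem 3. For oblivious access, the formula reduces to a standard quantity.

**Corollary 9.** *We have $\rho_{\mathrm{ob}}(\beta)=\lim_LD_L(\beta)$. This is the distortion-rate function of $\mathcal M$ under symbolwise logarithmic loss [14], evaluated at rate $\beta h$.*

*Proof.* Trees with one query give $v_L(\beta)\ge D_L(\beta)$.

For the other direction, take $\beta'$, $L$, $V$ and $W$ as in the proof of Theorem 5. This time, start the blocks at position $1-\theta$, with $\theta$ uniform on $\{0,\ldots,L-1\}$, as stationarity allows. Let $W_n$ consist of $\theta$ and the part of $W$ concerning blocks that meet $[1,n]$. By (3), $H(X^n\mid W_n)\ge(1-\beta)H_n$ for large $n$. Averaging over $\theta$ gives, for every $i\le n$,
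$$H(X_i\mid W_n)\le\frac1L\sum_{u=1}^LH(X_u\mid V).$$
By subadditivity, the right side also bounds $v_n(\beta)$. Thus $\rho_{\mathrm{ob}}(\beta)\le D_L(\beta')$ for all large $L$. Lemma 2 gives the limit. It also lets us replace the constraint $\beta H_L$ by $\beta hL$. ∎

**Corollary 10.** *For every regular model,*
$$(1-\beta)h\le\rho_{\mathrm{ob}}(\beta)\le\rho_1(\beta)\le\rho_2(\beta)\le\cdots\le\rho_\infty(\beta)\le1-\beta.$$

1. *As $\beta\to0$, $\rho_{\mathrm{ob}}(\beta)\to H(X_1)$. So skipping helps at small uncertainty unless $\mathcal M$ is memoryless.*
2. *Suppose $\mathcal M$ is the output of a binary symmetric channel with crossover probability $\nu$, and $h_2(\nu)\ge(1-\beta)h$. Then all these rates equal $(1-\beta)h$, so no mode improves on [3].*

*Proof.* The outer bounds follow from the tree that reads everything and from Lemma 2.

For 1), a constant $W$ gives $\rho_{\mathrm{ob}}\le H(X_1)$. For any admissible $W$,
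$$H(T(X^L)\mid W)\ge H(T(X^L))-\beta H_L.\tag{9}$$
Reading every $s$th symbol therefore gives $\rho_{\mathrm{ob}}\ge h^{(s)}-s\beta h$, where $h^{(s)}$ is the entropy rate of the subsampled process. Since the hidden chain mixes, $h^{(s)}\to H(X_1)$ as $s\to\infty$.

For 2), let $W$ reveal the channel input with probability $(1-\beta)h/h_2(\nu)$, and reveal $X^L$ otherwise, indicating which. Then $H(X^L\mid W)=(1-\beta)hL$, and every tree has conditional entropy $(1-\beta)h$ per query. Apply Lemma 2 and $H_L/L\to h$. ∎

## V. Slowly Switching Sources

Let $\mathcal M$ be the stationary symmetric binary chain with flip probability $q<1/2$. It is regular with $\kappa=1$, and $h=h_2(q)\le q\log(e/q)$.

**Theorem 11.** *For every $0<\beta<1$, there are $q_0,c>0$ such that, for all $q\le q_0$ and all $r\ge1$,*
$$c\,q^{\beta/r}\le\rho_r(\beta)\le175\,q^{\beta/r}.$$
*The bounds for $r=1$ also hold for $\rho_{\mathrm{ob}}(\beta)$. Moreover, $\rho_\infty(\beta)\to1-\beta$ as $q\to0$.*

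The idea is that a description of rate $\beta h$ can locate each flip to within about $q^{\beta-1}$ positions. The extractor gains substantially only by locating flips more precisely than that.

Edge $i$ joins positions $i$ and $i+1$, and it *flips* if $X_i\ne X_{i+1}$. Edges flip independently. An interval is *odd* if its endpoint values differ. The probability $q_G$ that an interval of $G$ edges is odd satisfies $qG(1-qG)\le q_G\le qG$.

### A. Searching for Flips

**Lemma 12.** *Let $K\ge2$ and $\ell,r\ge1$ be integers, and suppose $s=\ell K^{r-1}\le1/q$. Then*
$$\rho_r(\beta)\ge\frac{(1-qs)\log\frac1{q\ell}-\beta\log\frac eq}{\frac1{qs}+(r-1)(K-1)}.$$
*For $r=1$, the bound also holds for $\rho_{\mathrm{ob}}(\beta)$.*

*Proof.* Divide $L=ns+1$ positions into $n$ cells of $s$ edges. The first pass reads the cell endpoints. In every odd cell, each later pass divides the current odd interval into $K$ equal parts, reads the division points, and keeps the leftmost odd part. The expected number of queries is at most $1+n+nqs(r-1)(K-1)$.

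The outcomes in different cells are independent. A cell yields an odd interval of $\ell$ edges with probability $q_s$, and each particular interval has probability at most $q\ell$. So $H(T(X^L))\ge nq_s\log\frac1{q\ell}$. Apply (9) with $H_L=1+nsh$, and let $n\to\infty$ in Theorem 3. ∎

*Proof of the lower bounds in Theorem 11.* Put $r_0=\lfloor\frac{1-\beta}5\log\frac1q\rfloor$, which is positive for small $q$. For $r\le r_0$, take
$$K=\lceil8q^{-\beta/r}\rceil,\qquad\ell=\Big\lfloor\frac1{qrK^r}\Big\rfloor.$$
Since $qrK^r\le q^{1-\beta}r9^r\le1$, we have $\ell\ge1$ and $\frac1{2rK}\le qs\le\frac1{rK}$. The numerator in Lemma 12 is at least
$$r\log K-\frac{\log K}K-\beta\log\frac eq\ge3r-2\ge r,$$
and the denominator is at most $3rK$. Hence $\rho_r\ge q^{\beta/r}/27$. For $r>r_0$, use $\rho_r\ge\rho_{r_0}\ge2^{-10\beta/(1-\beta)}/27$.

For $\rho_\infty$, take $K=2$ and $\ell=1$, and choose $r$ so that $qs=\Theta((\log\frac1q)^{-1/2})$. The numerator is $(1-\beta-o(1))\log\frac1q$ and the denominator is $(1+o(1))\log\frac1q$. Corollary 10 supplies the matching upper bound. ∎

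### B. The Limit of $r$ Passes

At any stage, the queried positions divide the edges into *gaps*. A gap between two queried positions is odd or even, and the other gaps are *outer*. Given the answers so far, the flips are conditioned only on the parities of the gaps that are not outer.

Define the *weight* of a gap with $G$ edges by
$$\omega(G)=\frac{q_G}{1-q_G}=\tanh(\zeta G),\qquad e^{-2\zeta}=1-2q.$$
Weights are subadditive and at most $1$.

**Lemma 13.** *For every $r$-pass tree $T$ and every $0<p\le1$, the final gaps satisfy*
$$E\sum_{\text{odd gaps}}\ln\Big(1+\frac{p^r}{\omega}\Big)\le e\,p\,E|T(X)|.$$

*Proof.* Number the passes as the maximal increasing runs of queries. Label each odd gap by the pass $j$ in which its right endpoint was read, and give it potential $\ln(1+p^j/\omega)$. Since $j\le r$, it suffices to show that each query raises the total potential by at most $ep$ in conditional expectation.

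A query in an outer gap creates at most one inner gap. If its weight is $\omega_1$, it is odd with probability at most $\omega_1$. The expected increase is at most $\omega_1\cdot p/\omega_1=p$.

A query in an even gap creates parts of weights $\omega_1,\omega_2$, both of which are odd with probability at most $\omega_1\omega_2$. The expected increase is at most $\omega_1\omega_2(p/\omega_1+p/\omega_2)\le2p$.

Now consider a query in an odd gap with weight $\omega$ and label $j$. Let the left and right parts have weights $\omega_1,\omega_2$, and put $u=\omega_1+\omega_2\ge\omega$. The left part is the odd one with probability $\omega_1/u$. In that case its label is at least $j+1$, because the query lies to the left of a position read in pass $j$. Otherwise the right part is odd and keeps the label $j$.

Put $z=p^j/u$ and $y=pu/\omega_1$. The old potential is at least $\ln(1+z)$. The function $\Psi(x)=x\ln(1+p^j/x)$ is concave, with $\Psi'(u)=\ln(1+z)-\frac z{1+z}$. So the expected new potential is at most
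$$\frac{\omega_1}u\ln(1+yz)+\frac{\Psi(\omega_2)}u\le\ln(1+z)+\frac{\omega_1}u\Big[\ln\frac{1+yz}{1+z}+\frac z{1+z}\Big].$$

The bracket is at most $ey$. If $z\le e$, it is at most $\ln(1+yz)\le ey$. If $z>e$, it is at most $\ln(y+1/e)+1\le ey$. Hence the expected increase is at most $(\omega_1/u)ey=ep$. ∎

*Proof of the upper bound in Theorem 11.* Take $\ell=\lceil4q^{\beta-1}\rceil$, and divide $L=n\ell+1$ positions into cells of $\ell$ edges. Let $W$ reveal $X_1$, the set of cells with exactly one flip, and all flips in the other cells. Then
$$\frac{H(X^L\mid W)}{n\ell}=q(1-q)^{\ell-1}\log\ell\ge q(1-q\ell)\Big((1-\beta)\log\frac1q+2\Big).$$
For small $q$, this exceeds $(1-\beta)q\log(e/q)$, because $q\ell\log\frac1q\to0$ and $\log e<2$. So $I(X^L;W)\le\beta H_L$ for large $n$.

Run an $r$-pass tree $T$. Let $d_i$ be the number of edges from edge $i$ to the nearest queried position, counting edge $i$ itself. Given $W$, the unrevealed flips are independent and uniform in their cells. Such a flip at edge $i$ can be moved to at least $\min(d_i,\ell)$ edges of its cell without changing any answer. Therefore
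$$(\ln2)\,H(T(X^L)\mid W)\le E\sum_i\mathbf 1[\text{edge }i\text{ flips}]\,\ln^+\frac{\ell}{d_i}.\tag{10}$$

Condition on the answers, and put $\varepsilon=\ell\,\omega(1)$. For small $q$, we have $\varepsilon\le5q^\beta\le1$ and $\zeta\ell\le1$. We use the bound
$$\sum_{d=1}^G\ln\frac\ell d\le G\ln\frac{e\ell}G\qquad(G\le\ell).$$
An edge in an even or outer gap flips with probability at most $\omega(1)$. These edges together contribute at most $2\varepsilon|T(X^L)|$ to (10).

An edge in an odd gap of length $G$ and weight $\omega$ flips with probability at most $\omega(1)/\omega$. Also
$$\tfrac12\,\omega(1)\min(G,\ell)\le\omega\le\omega(1)G.$$
If $G\ge\ell$, then $\varepsilon/\omega\le2$, and the gap contributes at most $2\varepsilon/\omega\le4\ln(1+\varepsilon/\omega)$. If $G<\ell$, it contributes at most
$$4\ln\frac{e\ell}G\le4\ln\frac{e\varepsilon}\omega\le8\ln\Big(1+\frac\varepsilon\omega\Big).$$
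Lemma 13 with $p=\varepsilon^{1/r}$ now gives
$$(\ln2)\,H(T(X^L)\mid W)\le(2\varepsilon+8e\,\varepsilon^{1/r})\,E|T(X^L)|\le120\,q^{\beta/r}\,E|T(X^L)|.$$
Since $120/\ln2<175$, Theorem 3 yields the bound. ∎

### C. The Need for Variable Length

Construction 1 reads more symbols when its test rejects. For this model, the gains above are impossible without such a provision.

**Theorem 14.** *Fix $0<\beta<1$. For all sufficiently small $q$, there is a source $\mathcal R$ with $d(\mathcal R,\mathcal M)\le\beta$ such that every valid extractor, in any mode, satisfies*
$$\limsup_{m\to\infty}\frac m{E_{\mathcal R}[Q_m]}=O\Big(q^{\min(2\beta,1)}\log\frac1q\Big).$$
*In particular, this bounds the rate of every valid extractor whose number of queries depends only on $m$.*

*Proof.* Put $n=\lceil1/q\rceil$ and $w=\lceil16q^{2\beta-1}\rceil$, so $w\le n$ for small $q$. Let $\mathcal R$ consist of independent blocks of length $2n+1$. Each block is zero except for one run of ones. The start of the run is uniform on $\{2,\ldots,n+1\}$, and its length is independent and uniform on $\{1,\ldots,w\}$.

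Under $\mathcal M$, such a block follows a zero with probability $q^2(1-q)^{2n-1}\ge q^2/16$. Under $\mathcal R$, it has probability $1/(nw)\le(q^2/16)^{1-\beta}$. Hence $d(\mathcal R,\mathcal M)\le\beta$.

Each symbol equals $1$ with probability at most $\eta=w/n\le16q^{2\beta}+q$. Consider a tree on one block that makes $z$ queries when all answers are zero. Let $\theta\le\min(1,\eta z)$ be the probability that it sees a one. Its expected number of queries is at least
$$\sum_{j=0}^{z-1}(1-j\eta)^+\ge\frac12\min(z,1/\eta)\ge\frac\theta{2\eta}.$$
Every attainable leaf has probability at least $1/(nw)$, so the entropy of its answers is at most
$$\theta\log(nw)+(1-\theta)\log\frac1{1-\theta}\le\theta\log(enw).$$
Thus the entropy per query is at most $2\eta\log(enw)$.

The blocks are independent, so the argument for (5) extends this bound to trees on the whole sequence. Validity on $\mathcal R$ requires the answers to have entropy $m-o(m)$ given the seed. The claim follows. ∎

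## VI. Conclusion and Discussion

For regular models, we have characterized the optimal rate of an extractor that chooses which symbols to read. If the model contains enough independent noise, consecutive reading is already optimal. For a slowly switching chain, each further pass improves the exponent of the rate, and bisection approaches $1-\beta$ bits per symbol. This is the rate available from a fair coin with the same uncertainty. Theorem 14 shows that these gains depend on the variable input length proposed in [3].

Several questions remain. Our formula is a limit over block lengths, and we have not determined the leading constants in Theorem 11. The converse uses positivity of the transition probabilities, so models with forbidden transitions need another argument. Finally, Construction 1 is tuned to a known model. It would be useful to have one extractor that attains these rates for all regular models.
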